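# A second Gaussian process limit for trained single layer neural networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** A shallow network with many more neurons than training samples behaves, under gradient flow, like the Gaussian process defined by the Neural Tangent Kernel (NTK). We determine what the same network does in the opposite regime, where the width $n_1$ is large but much smaller than the number $n$ of samples. For high-dimensional data, with $n$ at most proportional to the input dimension, the trained network is again Gaussian, but its law is different. The output first collapses to zero, stays there for a time of order $\log(n/n_1)$, and then grows into an explicit Gaussian process. The mean of this process is kernel regression with the inner-layer kernel alone. Its variance is set by the labels and does not depend on the initial outer weights. We prove polynomial rates in quadratic Wasserstein distance down to polylogarithmic widths. For $\sqrt n\ll n_1\ll n$ we also prove convergence to zero loss, and obtain the rate $n_1/n$, up to logarithms, for the squared distance until the end of training. As a consequence, ensembles of such networks adjust their error bars to the unknown amplitude of a Gaussian target.

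## 1 Introduction

Few descriptions of a trained neural network are both explicit and rigorous. The best known arises at infinite width. A randomly initialized network is then a Gaussian process (Neal, 1996), gradient flow acts on it through a fixed kernel (Jacot et al., 2018), and the trained network is a Gaussian process $G_t$ with computable mean and covariance (Lee et al., 2019). The covariance measures the disagreement between independently trained networks, which is commonly used as an error bar.

Mosig García, Agazzi and Trevisan (2025) made this description quantitative for shallow networks. They bound the Wasserstein distance between the trained network and $G_t$, and ask where the kernel description stops being valid. For $n$ normalized samples with labels of order one, their Assumption 4 requires a width $n_1$ of order at least $n^3$.

Networks often have far fewer neurons than training samples. They can still interpolate, since they have $n_0n_1$ inner weights in input dimension $n_0$. It is then natural to ask whether the trained network is still Gaussian when $1\ll n_1\ll n$, and with which mean and covariance. Sharper linearization bounds cannot answer this question. We will see that the empirical NTK becomes almost singular immediately after training starts.

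### 1.1 Our contributions

We answer the question for high-dimensional data, keeping the architecture, scaling and gradient flow of Mosig García et al. (2025). Let $\mathcal K$ be the covariance kernel of a random neuron, let $G$ be the corresponding Gaussian process, and let $\mathcal Q$ be the part of the NTK due to the inner weights. Write $K$ and $Q$ for the kernel matrices on the training inputs $\mathcal X$. We prove that the network trained on labels $y$ is close in law to

$$H_*(x)=\mathcal Q(x,\mathcal X)Q^{-1}y+\sigma(y)\Big(G(x)-\mathcal Q(x,\mathcal X)Q^{-1}G(\mathcal X)\Big),\qquad \sigma(y)^2=\frac{y^\top Q^{-1}y}{\operatorname{tr}(Q^{-1}K)}.\tag{1.1}$$

This differs from the NTK prediction in two ways. The outer-layer kernel is absent from the mean, although the outer layer is trained. The fluctuations carry a factor $\sigma(y)$ learned from the labels.

Our main result, Theorem 3.2, also describes the trajectory, through a Gaussian process $H_t$ that solves a nonlinear equation. For $\sqrt n\ll n_1\ll n$ and a set $\mathcal X'$ of $n$ test inputs, it gives

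$$\frac1n\mathcal W_2^2\big(f(\mathcal X';\theta_t),H_t(\mathcal X')\big)\le(\log n)^C\,\frac{n_1}{n}.$$

Conditionally on an event of overwhelming probability, this holds from a vanishingly short time up to $t=\infty$, and the loss tends to zero. A weaker polynomial bound holds down to polylogarithmic widths, on a time interval long enough to reach (1.1).

### 1.2 Related work

Gaussian approximation at initialization has been quantified by Basteri and Trevisan (2024) and Favaro et al. (2025), with recent extensions to Edgeworth expansions (Celli, 2026) and tensor programs (Agazzi et al., 2026). The closest work on trained networks is Mosig García et al. (2025). The limits in these papers are the classical infinite-width ones.

The lazy training method (Chizat et al., 2019) has been developed for growing data sets by Oymak and Soltanolkotabi (2020), Bartlett et al. (2021) and Wang et al. (2023). Their convergence results for shallow networks freeze the outer layer, and need a width of order at least $n$ when $n\asymp n_0$. At smaller widths, Montanari and Zhong (2022) analyze the linearized inner-layer model, and Bombari et al. (2022) prove convergence from a specially designed initialization. These arguments use a kernel that stays well conditioned, which fails here.

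Dynamical mean field theory has been applied, at a physics level of rigor, to linear networks with $n\asymp n_1$ (Bordelon and Pehlevan, 2025) and to nonlinear networks with $n\gg n_1$ (Montanari and Urbani, 2025). In the latter work the outer weights are slow variables, whereas in the NTK scaling they are fast. A label-dependent rescaling of the covariance also appears in the theory of Bayesian networks with $n\asymp n_1$ (Li and Sompolinsky, 2021; Pacelli et al., 2023). That theory concerns the posterior and does not involve $\mathcal Q$. To our knowledge, the limit (1.1) is new.

Our proof uses several existing ideas. Eliminating a fast outer layer is familiar from two-timescale training (Marion and Berthier, 2023). The conservation law behind $\sigma(y)$ is an analogue of the balancedness identity for linear networks (Du et al., 2018). We control an adaptive choice of weights through its entropy, in the spirit of Russo and Zou (2016), and we use Stein kernels as in Ledoux et al. (2015) and Courtade et al. (2019).

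### 1.3 Structure of the paper

Section 2 defines the network and the limiting process. Section 3 states the theorem and outlines its proof. Section 4 derives two consequences, and Section 5 discusses limitations. Complete proofs are in Appendices A–D.

## 2 Notation

We write $\|\cdot\|$ for Euclidean and Frobenius norms, $\|\cdot\|_p$ for $\ell^p$ norms, and $\|\cdot\|_{op}$ for the operator norm. The symbol $\mathbf 1$ denotes a vector of ones. On $\mathbb R^n$ we also use

$$\langle u,v\rangle=\frac1nu^\top v,\qquad |v|=\langle v,v\rangle^{1/2}.$$

The quadratic Wasserstein distance $\mathcal W_2$ always refers to the unnormalized Euclidean norm.

### 2.1 Shallow networks and their kernels

Let $w_1,\dots,w_{n_1}\in\mathbb R^{n_0}$ be the columns of the inner weight matrix $\theta^{(0)}$, and let $\theta^{(1)}\in\mathbb R^{n_1}$ be the outer weights. The network is

$$f(x;\theta)=\frac1{\sqrt{n_1}}\sum_{j=1}^{n_1}\theta^{(1)}_j\,\Phi\Big(\frac{x\cdot w_j}{\sqrt{n_0}}\Big).$$

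For a standard Gaussian vector $w$, put $h(x)=x\cdot w/\sqrt{n_0}$ and

$$\tilde{\mathcal K}(x,x')=\frac{x\cdot x'}{n_0},\qquad \mathcal K(x,x')=\operatorname{Cov}\big(\Phi(h(x)),\Phi(h(x'))\big),$$

$$\mathcal Q(x,x')=\tilde{\mathcal K}(x,x')\,\mathbb E\big[\Phi'(h(x))\Phi'(h(x'))\big].$$

Let $G$ be the centered Gaussian process with covariance $\mathcal K$. If $\mathbb E\Phi(h(x))=0$, then $G$ is the wide limit at standard initialization and $\mathcal K+\mathcal Q$ is the limiting NTK.

### 2.2 Training and the limiting process

We are given $n$ training inputs $\mathcal X$, labels $y\in\mathbb R^n$, and $n$ test inputs $\mathcal X'$. Both layers follow the gradient flow

$$\partial_t\theta_t=-\nabla_\theta\,\tfrac12\|f(\mathcal X;\theta_t)-y\|^2.$$

Set $K=\mathcal K(\mathcal X,\mathcal X)$, $Q=\mathcal Q(\mathcal X,\mathcal X)$ and $Q'=\mathcal Q(\mathcal X',\mathcal X)$.

**Definition 2.1.** For fixed $y\ne0$, let $Z_t$ solve

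$$\partial_tZ_t(x)=s_t\,\mathcal Q(x,\mathcal X)\big(y-s_tZ_t(\mathcal X)\big),\qquad s_t=\frac{\mathbb E\langle y,Z_t(\mathcal X)\rangle}{\mathbb E|Z_t(\mathcal X)|^2},\tag{2.1}$$

starting from

$$Z_0(x)=G(x)+\sqrt{\frac{n_1}{y^\top Ky}}\;\mathcal K(x,\mathcal X)y.$$

The *limiting process* is $H_t=s_tZ_t$.

The coefficient $s_t$ is deterministic, so $H_t$ is Gaussian. One may view it as a single neuron whose feature $Z_t$ is a Gaussian process, and whose outer weight $s_t$ minimizes the expected loss at each time.

## 3 Assumptions and main result

Fix $\Lambda\ge1$.

**Assumption 1.** The initial weights are independent centered Gaussians. The inner weights have variance $1$. The outer weights have a common variance in $[0,\Lambda]$.

**Assumption 2.** The functions $\Phi$ and $\Phi'$ are $\Lambda$-Lipschitz. The mean $\mu=\mathbb E\Phi(h(x))$ is the same for all $x\in\mathcal X\cup\mathcal X'$, and either $\mu=0$ or $\Lambda^{-1}\le|\mu|\le\Lambda$.

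**Assumption 3.** As $2n\times2n$ matrices on $\mathcal X\cup\mathcal X'$, the kernels satisfy $\tilde{\mathcal K}\preceq\Lambda I$ and $\mathcal K\succeq\Lambda^{-1}I$.

**Assumption 4.** The label vector is drawn independently of $\theta_0$, and $\mathbb Ee^{v\cdot y}\le e^{\Lambda\|v\|^2}$ for all $v\in\mathbb R^n$.

*Remark 3.1.* The mean $\mu$ is constant for tanh, sine and the sigmoid, and for every activation if the inputs have equal norms.

Assumption 3 holds with high probability for independent uniform inputs on the sphere of radius $\sqrt{n_0}$, provided $n/n_0$ is bounded and $\Phi$ is not affine. The upper bound is the usual estimate for a sample covariance matrix. For the lower bound, $\Phi$ has a nonzero Hermite coefficient of some degree $p\ge3$, and the entrywise $p$-th power of $\tilde{\mathcal K}$ is diagonally dominant.

For such inputs, Assumption 4 covers random signs and samples of $G$. By Gaussian concentration it also covers $y_i=g(x_i\cdot w_*/\sqrt{n_0})$ with independent centered sub-Gaussian noise added, where $w_*$ is standard Gaussian and $g$ is Lipschitz with Gaussian mean zero. The assumption only serves to exclude exceptional labels. All laws below are taken over the initialization, with $y$ fixed.

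Put

$$\varepsilon=\frac{n_1}{n},\qquad \delta=\frac1{\sqrt{n_1}}+\sqrt{\frac{n_1}{n}},\qquad t_0=\varepsilon\log^2n,\qquad T=\log^2n.$$

**Theorem 3.2.** *There are constants $C_0>C_1>0$ and $c>0$, depending only on $\Lambda$, with the following property. Suppose that Assumptions 1–4 hold, that $n\ge3$, and that*

$$(\log n)^{C_0}\le n_1\le n(\log n)^{-C_0}.\tag{3.1}$$

*There is a set $\mathcal Y$ with $\mathbb P(y\in\mathcal Y)\ge1-n^{-\log n}$ such that the following holds for every $y\in\mathcal Y$ with $\Lambda^{-1}\le|y|\le\Lambda$.*

*(i) We have $\delta^{-c}\ge T$, and for $t_0\le t\le\delta^{-c}$,*

$$\frac1n\mathcal W_2^2\big(f(\mathcal X';\theta_t),H_t(\mathcal X')\big)\le\delta^c.$$

*(ii) If also $n_1\ge\sqrt n\,(\log n)^{C_0}$, then for all $t\ge t_0$,*

$$\frac1n\mathcal W_2^2\big(f(\mathcal X';\theta_t),H_t(\mathcal X')\big)\le(\log n)^{C_1}\frac{n_1}{n}+t^2n^{-\log n}.$$

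*On an event $S$ of probability at least $1-n^{-\log n}$, the parameters converge to a point of zero loss. For the law of the network conditioned on $S$, the bound holds without its last term.*

*(iii) For $t\ge T$, these bounds remain true with $H_t$ replaced by the process $H_*$ of (1.1). The conditional bound in (ii) then includes $t=\infty$.*

*Remark 3.3.* The theorem couples all $n$ test outputs at once. In particular, it bounds the average of $\mathcal W_2^2(f(x;\theta_t),H_t(x))$ over $x\in\mathcal X'$.

*Remark 3.4.* The limit does not depend on the initial variance of the outer weights. In the NTK limit, setting these weights to zero makes the trained network deterministic. Here it leaves the fluctuations unchanged.

### 3.1 Sketch of proof of Theorem 3.2

When $n_1\ll n$, the feature vectors of different neurons are almost orthogonal in $\mathbb R^n$, and the outer layer is faster than the inner layer by a factor $1/\varepsilon$. By time $t_0$ it has almost solved its least squares problem. The solution is small, because $n_1$ random features explain only a fraction of order $\varepsilon$ of the labels. Thus $\theta^{(1)}/\sqrt{n_1}$ forgets its initial value and becomes a vector of length about $\sqrt\varepsilon$, in a direction $e$ determined by the labels and the inner weights.

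The flow is now near a saddle point. It leaves along $e$, and the combination of features with coefficients $e$ follows (2.1). This equation conserves $\mathbb E\,Z_t(\mathcal X)^\top Q^{-1}Z_t(\mathcal X)$. Together with the final constraint $s_\infty Z_\infty(\mathcal X)=y$, this identifies $\sigma(y)$.

Three steps make the picture rigorous.

1. We construct an approximate solution of the network's flow from (2.1). Errors grow by a power of $n/n_1$ during the escape, so a generic Grönwall bound is too weak. Proposition B.4 shows that they grow no faster than the solution itself.
2. To reach $t=\infty$, the empirical NTK must become coercive again. This requires control of every training sample, which Proposition B.5 obtains by a bootstrap in an $\ell^4$ norm.
3. The direction $e$ depends on the features that it combines. It can be specified with $O(n_1\log n)$ bits, and Lemma B.2 shows that this is too little information to spoil a central limit theorem for $2n$ outputs.

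## 4 Two consequences

In this section $n\to\infty$, with $\Lambda$ fixed and (3.1) in force.

### 4.1 A plateau that the NTK does not predict

Define

$$t_*=\frac{\operatorname{tr}K}{2\,y^\top Qy}\log\frac n{n_1}.$$

**Corollary 4.1.** *Let $y$ be as in Theorem 3.2, and let $t_0\le t\le T$. If $t-t_*\to-\infty$, then $\mathbb E|f(\mathcal X';\theta_t)|^2\to0$. If $t-t_*\to+\infty$, then $n^{-1}\mathcal W_2^2(f(\mathcal X';\theta_t),H_*(\mathcal X'))\to0$.*

Consider standard initialization and a test input $x$. The NTK process $G_t(x)$ equals $G_0(x)$ plus an affine function of $G_0(\mathcal X)$, so its variance is at least $1/\Lambda$ by Assumption 3. The NTK approximation therefore fails at every fixed $t>0$.

### 4.2 Calibration of ensembles

**Corollary 4.2.** *Let the training and test labels be $y=\alpha\Gamma(\mathcal X)$ and $y'=\alpha\Gamma(\mathcal X')$, where $\Gamma$ is an independent copy of $G$ and $\alpha>0$ is fixed. Take $\Lambda$ large enough in terms of $\alpha$ and the bounds in Assumptions 2 and 3. Let $\bar f=\mathbb E_{\theta_0}f(\mathcal X';\theta_T)$ be the ensemble mean. Then, in probability over $\Gamma$,*

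$$\frac{\mathbb E_{\theta_0}|f(\mathcal X';\theta_T)-\bar f|^2}{|\bar f-y'|^2}\longrightarrow1.$$

The spread of the ensemble thus matches its actual error for every amplitude $\alpha$. For the NTK process, the corresponding ratio is proportional to $\alpha^{-2}$, because its covariance ignores the labels.

## 5 Discussion

The same gradient flow has two Gaussian descriptions, one for very wide networks and one for networks with far fewer neurons than samples. Our result on the second has the following limitations.

1. Assumption 3 forces $n=O(n_0)$. When $n\gg n_0$, the kernel $Q$ has large eigenvalues and our argument no longer keeps the direction of the outer weights fixed.
2. Below width $\sqrt n$, up to logarithms, we prove that the network reaches $H_*$ and stays near it until time $\delta^{-c}$. We do not prove convergence as $t\to\infty$ there.
3. The error is averaged over test inputs. We give no bound at a worst-case test point, and we do not claim that the rates are optimal.
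4. The crossover $n_1\asymp n$, the ReLU activation and deep networks are not covered.

## A The flow of the limiting process

Throughout the appendices, $C$, $c$ and the constants in $O(\cdot)$ and $\asymp$ depend only on $\Lambda$. We write $a\lesssim b$, or $a=\widetilde O(b)$, when $|a|\le(\log n)^Cb$. Vector errors are measured by $|\cdot|$ in $\mathbb R^n$ and by $\|\cdot\|$ in $\mathbb R^{n_1}$.

None of these constants depends on $C_0$, which is chosen last. By (3.1), we may assume that $n$ is large and that any term $\widetilde O(\delta^a)$, with $a>0$ fixed, is smaller than a prescribed negative power of $\log n$.

The Gaussian Poincaré inequality gives $K\preceq Q$. Hence $\Lambda^{-1}I\preceq K\preceq Q\preceq\Lambda^3I$, and also $\|Q'\|_{op}\le\Lambda^3$. Abbreviate $Z_t=Z_t(\mathcal X)$ and set

$$R_t=y-s_tZ_t,\qquad \rho_t^2=\mathbb E|R_t|^2,\qquad q_t=\mathbb E\langle R_t,QR_t\rangle,\qquad \psi_t=s_t^2\,\mathbb E|Z_t|^2,$$

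$$\tau_t=\int_0^ts_u^2\,du,\qquad \kappa=\frac{\operatorname{tr}K}{n},\qquad \gamma=\frac{\langle y,Qy\rangle}{\kappa}.$$

**Lemma A.1.** *Suppose $\Lambda^{-1}\le|y|\le\Lambda$. Equation (2.1) has a unique global solution, and:*

*(a) $\mathbb E\langle Z_t,R_t\rangle=0$, $\ \mathbb E|Z_t|^2\asymp1$, and $\dot\psi_t/\psi_t=2q_t/\mathbb E|Z_t|^2$.*

*(b) $s_t\asymp\min(1,\sqrt\varepsilon\,e^{\gamma t})$, $\ |\dot s_t|\le Cs_t$, and $\rho_t\le Ce^{-c\tau_t}$.*

*(c) $\int_0^ts_u\rho_u\,du+\big|\mathbb E|Z_t|^2-\kappa\big|\le Cs_t$.*

*(d) $\mathbb E|H_t(\mathcal X')-H_*(\mathcal X')|^2\le C(\rho_t^2+\varepsilon)$.*

*Proof.* On the training inputs, (2.1) is a locally Lipschitz equation on nonzero square-integrable random vectors. The definition of $s_t$ gives $\mathbb E\langle Z_t,R_t\rangle=0$. Consequently

$$J=\mathbb E\langle Z_t,Q^{-1}Z_t\rangle=\frac1n\operatorname{tr}(Q^{-1}K)+O(\varepsilon)$$

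is constant in time. This proves $\mathbb E|Z_t|^2\asymp1$, global existence, and $|\dot s|\le C|s|$.

The same orthogonality gives $\psi=|y|^2-\rho^2$ and $\dot\psi=2s^2q$. This proves (a) and the bound on $\rho_t$. Since $s_0>0$ and $\psi$ increases from $\psi_0\asymp\varepsilon$, the coefficient $s$ stays positive.

Write $\psi=|y|^2\sin^2\vartheta$ with $0<\vartheta<\pi/2$. As $q\asymp\rho^2$, we have $\dot\vartheta\asymp s\rho$. Thus $\int_0^ts\rho\le C\vartheta_t\le Cs_t$. The $L^2$ speed of $Z$ is at most $Cs\rho$, and $\mathbb E|Z_0|^2=\kappa+O(\varepsilon)$, so (c) follows.

Until $\psi$ reaches $|y|^2/2$, we have $\rho\asymp1$. On this interval $\int s\le C$ and $\dot\psi/\psi=2\gamma+O(s)$, whence $\psi_t\asymp\varepsilon e^{2\gamma t}$. Afterwards $\psi\asymp1$. This completes (b).

Finally, $Z_t(\mathcal X')-Q'Q^{-1}Z_t$ is constant in time. Therefore

$$H_t(\mathcal X')=Q'Q^{-1}(y-R_t)+s_t\big(Z_0(\mathcal X')-Q'Q^{-1}Z_0\big).$$

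The identity $s_t^2J=\mathbb E\langle y-R_t,Q^{-1}(y-R_t)\rangle$ gives $s_t=\sigma(y)+O(\rho_t+\varepsilon)$. Since $Z_0-G=O(\sqrt\varepsilon)$ on both $\mathcal X$ and $\mathcal X'$, we obtain (d). ∎

## B Auxiliary results

The results stated here are proved in Appendix D.

Let $X$ and $X'$ have as rows the training and test inputs divided by $\sqrt{n_0}$, and put $\Sigma=XX^\top$. Define

$$b=\frac{\theta^{(1)}}{\sqrt{n_1}},\qquad U_j=\Phi(Xw_j)-\mu\mathbf 1,\qquad D_j=\operatorname{diag}\Phi'(Xw_j).$$

Let $U$ have columns $U_j$, and put $\widetilde U=U+\mu\mathbf 1\mathbf 1^\top$. For such matrices we write $U^*=U^\top/n$ and $|U|_{op}=\|U\|_{op}/\sqrt n$. A prime refers to the test inputs, and a superscript $0$ to initialization. For $\beta\in\mathbb R^{n_1}$, set

$$\ell(\beta)=\mu\sum_j\beta_j,\qquad \|\beta\|_*^2=\|\beta\|^2+\ell(\beta)^2.$$

With $r=y-\widetilde Ub$, the gradient flow reads

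$$\dot w_j=b_jX^\top D_jr,\qquad \varepsilon\dot b=\widetilde U^*r,\qquad \dot r=-kr,\qquad k=\sum_jb_j^2D_j\Sigma D_j+\varepsilon^{-1}\widetilde U\widetilde U^*.\tag{B.1}$$

The norm $|r_t|$ is nonincreasing. Energy dissipation gives

$$\|\theta_t-\theta_u\|^2\le(t-u)\,n|r_u|^2\qquad(u\le t),\tag{B.2}$$

so the flow exists for all times.

### B.1 Results at initialization

Put $Q_j=D_j^0\Sigma D_j^0$ and $Q_j'=D_j'^{\,0}X'X^\top D_j^0$. Their expectations are $Q$ and $Q'$. Define

$$\hat e_j=\frac{U_j^0\cdot y}{\sqrt{n_1\,y^\top Ky}},\qquad e_j=\hat e_j-\frac1{n_1}\sum_l\hat e_l,\qquad V_0=U^0e,\qquad V_0'=U'^{\,0}e.$$

Thus $\ell(e)=0$ and $U^{0*}y=\mathbb E\langle Z_0,y\rangle\,\hat e$. Let $\Pi=I$ if $\mu=0$, and $\Pi=I-\mathbf 1\mathbf 1^\top/n$ otherwise.

A *word* is a product of at most twelve factors of compatible sizes, chosen from

$$\Sigma,\quad X'X^\top,\quad \mathbf 1^\top/\sqrt n,\quad \Pi,\quad Q,\quad e^{-uQ},\quad e^{-u\Pi Q\Pi},\quad D_1^0,\dots,D_{n_1}^0\qquad(0\le u\le n).$$

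Words have operator norm at most $C$. We denote by $I(A)$ the set of indices $j$ such that $D_j^0$ occurs in the word $A$.

**Lemma B.1.** *There is a set $\mathcal Y$ with $\mathbb P(y\notin\mathcal Y)\le n^{-\log n}$ such that, for each $y\in\mathcal Y$ with $\Lambda^{-1}\le|y|\le\Lambda$, the following estimates hold on an event $S$ with $\mathbb P(S^c)\le n^{-3\log n}$.*

*(S1) We have $\|b_0\|+|U^0|_{op}+|U'^{\,0}|_{op}\le C$, $\ |r_0|\lesssim1$, and*
$$\|e\|_\infty+\big|\|e\|-1\big|+\|e-\hat e\|\lesssim n_1^{-1/2}.$$

*(S2) For $M=Q^ie^{-uQ}$, with $i\in\{0,1,2,3\}$ and $0\le u\le n$,*
$$\big\|U^{0*}MU^0-\tfrac1n\operatorname{tr}(MK)I\big\|_{op}+\|U^{0*}My\|\lesssim\sqrt\varepsilon.$$

*(S3) For every word $A$,*
$$\|Ay\|_\infty+\max_{l\notin I(A)}\|AU_l^0\|_\infty+\Big\|A\sum_{l\notin I(A)}e_lU_l^0\Big\|_\infty\lesssim1.$$

*(S4) We have $\|\sum_je_j^2Q_j-Q\|_{op}+\|\sum_je_j^2Q_j'-Q'\|_{op}\lesssim n_1^{-1/2}$.*

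*(S5) For $n\times n$ words $A,A'$, vectors $v,v'\in\{y,V_0\}$, and $j\notin I(A)\cup I(A')$,*
$$|\langle(Q_j-Q)Av,A'v'\rangle|\lesssim n_1^{-1/2}.$$

Call a vector *flat* if it equals $v_1+v_2$ with $\|v_1\|_\infty\lesssim1$ and $|v_2|\lesssim n_1^{-1/2}$. By (S1) and (S3), $Ay$ and $AV_0$ are flat for every $n\times n$ word $A$. If $I(A)$ is empty, one can take $v_2=0$.

**Lemma B.2** (Central limit theorem with adaptive coefficients). *Let $v$ be a unit vector of $\mathbb R^{n_1}$ that depends measurably on $\theta_0$. Suppose $\|v\|_\infty\le\lambda$ for a deterministic $\lambda$. Then*

$$\frac1n\mathcal W_2^2\Big((U^0v,U'^{\,0}v),\,(G(\mathcal X),G(\mathcal X'))\Big)\le C(\lambda^2+\varepsilon\log n).$$

### B.2 Approximation at positive training times

We now work on $S$. Using the deterministic function $s_t$ of (2.1), define

$$\bar r_t=y-s_tV_t,\qquad z_t=\int_0^ts_u\bar r_u\,du,\qquad V_t=V_0+Qz_t,\qquad V_t'=V_0'+Q'z_t.$$

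Explicitly,

$$V_t=e^{-\tau_tQ}V_0+\int_0^ts_ue^{-(\tau_t-\tau_u)Q}Qy\,du,\qquad V_t'=V_0'+Q'Q^{-1}(V_t-V_0).\tag{B.3}$$

The same formulas express $(Z_t,Z_t(\mathcal X'))$ in terms of its initial value. Our approximate solution of (B.1) has outer weights $s_te$ and inner weights

$$\bar w_j=w_j^0+e_jX^\top D_j^0z_t.$$

Let $\bar U,\bar U'$ be its centered feature matrices, and put $u_j=X(\bar w_j-w_j^0)$.

**Lemma B.3** (Consistency). *For $0\le t\le T$, every $j$, and every $\beta\in\mathbb R^{n_1}$:*

*(a) $\|\bar r\|_\infty\lesssim1$, $\ |\langle\mathbf 1,\bar r\rangle|\lesssim n^{-1/2}$, $\ |\bar r|^2=\rho^2+\widetilde O(\delta)$, and $\langle\bar r,Q_j\bar r\rangle=q+\widetilde O(\delta)$.*

*(b) $|u_j|\lesssim n_1^{-1/2}$, $\ \|u_j\|_\infty\lesssim\sqrt n/n_1$, and $|\bar U_j-U_j^0-e_jQ_jz|\lesssim s/n_1$.*

*(c) $|\bar Ue-V|+|\bar U'e-V'|\lesssim n_1^{-1/2}$ and $|\bar U|_{op}+|\bar U'|_{op}\lesssim1$.*

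*(d) $|\langle\bar U\beta+\ell(\beta)\mathbf 1,\bar r\rangle|\lesssim\delta s\|\beta\|_*$.*

*(e) $|\bar U\beta+\ell(\beta)\mathbf 1|^2=\kappa\|\beta\|^2+(\mathbb E|Z_t|^2-\kappa)(e\cdot\beta)^2+\ell(\beta)^2+\widetilde O(\sqrt\delta)\|\beta\|_*^2$.*

The errors of the approximation are

$$\beta=b-se,\qquad \xi=\bar r-r,\qquad d_j=\frac{\|w_j-\bar w_j\|}{\sqrt n},\qquad d^2=\sum_jd_j^2.$$

Let $\Delta$ be the matrix with columns $\Delta_j=X(w_j-\bar w_j)$ and rows $\Delta_{i\cdot}$, and put

$$\omega=\min\Big(1,\ \|e\|_\infty\max_i\|\Delta_{i\cdot}\|\Big).$$

**Proposition B.4** (Stability through the saddle). *There is $C_2=C_2(\Lambda)$ with the following property. Let $t_0\le t\le T$, and suppose that*

$$L_t:=\exp\Big(C_2\int_{t_0}^ts_u^2\omega_u^2\,du\Big)\le\delta^{-1/4}.$$

*Then*

$$d_t+\|\beta_t\|_*+|\xi_t|+|f(\mathcal X';\theta_t)-s_tV_t'|\lesssim\delta L_t.$$

*Moreover $d_{t_0}\lesssim\varepsilon$, $\ |\xi_t-\Pi\xi_t|\lesssim n_1^{-1/2}$, and $|\widetilde U_tv|\asymp\|v\|_*$ for all $v\in\mathbb R^{n_1}$.*

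**Proposition B.5** (Control of every sample). *If $n_1\ge\sqrt n(\log n)^{C_0}$, then for $t_0\le t\le T$,*

$$\|e\|_\infty\max_i\|\Delta_{i\cdot}\|\lesssim\sqrt\delta+\frac{\sqrt n}{n_1}.$$

*In particular, $L_T\le C$.*

## C Proofs of Theorem 3.2 and its corollaries

*Proof of Theorem 3.2.* In each of the cases (i) and (ii), we first find a deterministic time $t_1$ such that, on $S$ and in the stated time range,

$$|f(\mathcal X';\theta_t)-s_{t\wedge t_1}V'_{t\wedge t_1}|+\rho_{t_1}\le\eta.\tag{C.1}$$

Here $\eta$ is a fixed positive power of $\delta$ in case (i), and $\eta=\widetilde O(\delta)$ in case (ii).

*Step 1: case (i).* Define $t_1$ by $e^{C_2\tau_{t_1}}=\delta^{-1/4}$. Lemma A.1(b) shows that $t_0\le t_1\le T$. Since $\omega\le1$, Proposition B.4 bounds all errors by $\widetilde O(\delta^{3/4})$ on $[t_0,t_1]$. Lemmas A.1(b) and B.3(a) then give $\rho_{t_1}+|r_{t_1}|\le\delta^{c_1}$ for some $c_1>0$.

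For $t_1\le t\le\delta^{-c_1}$, inequality (B.2) gives

$$|U_t-U_{t_1}|_{op}+|U_t'-U_{t_1}'|_{op}\le C\delta^{c_1/2}.$$

The estimate $|\widetilde U_tv|\asymp\|v\|_*$ therefore persists, and

$$\|b_t-b_{t_1}\|_*\le C\big(|r_t|+|r_{t_1}|+|(U_t-U_{t_1})b_{t_1}|\big)\le C\delta^{c_1/2}.$$

The test outputs thus move by $\widetilde O(\delta^{c_1/2})$ after $t_1$. This proves (C.1).

*Step 2: case (ii).* Take $t_1=T$. Then $\rho_T\le e^{-cT}$, and Propositions B.4 and B.5 prove (C.1) up to time $T$. By Cauchy–Schwarz,

$$\Big\|\sum_je_j^2(D_j\Sigma D_j-Q_j)\Big\|_{op}\le C\max_i\Big(\sum_je_j^2(\Delta_{ij}+u_{ij})^2\Big)^{1/2}\lesssim\sqrt\delta+\frac{\sqrt n}{n_1}.$$

Also $\sum_j|b_j^2-s^2e_j^2|\lesssim\delta$, and $s_t\ge c$ for $t\ge T/2$. By (S4), we have $k\succeq cI$ on $[T/2,T]$. Hence $|r_T|\le n^{-10}$.

On the unit ball around $\theta_T$, the vector $b$ changes by at most $n_1^{-1/2}$, and the maximum in the last display changes by at most $C\|e\|_\infty$. So $k\succeq cI$ on that ball as well. While the flow remains there, $-\partial_t\|r\|\ge c\|\dot\theta\|$. Its length after $T$ is therefore at most $Cn^{-9}$. It never leaves the ball, and it converges to a point of zero loss. The test outputs move by $\widetilde O(n^{-9})$, which proves (C.1) up to $t=\infty$.

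*Step 3: the laws.* Let $v=e/\|e\|$ on $S$, and $v=\mathbf 1/\sqrt{n_1}$ on $S^c$. By (B.3), the map

$$(V_0,V_0')\longmapsto s_{t\wedge t_1}V'_{t\wedge t_1}$$

is deterministic, affine and $C$-Lipschitz. It sends $(Z_0,Z_0(\mathcal X'))$ to $H_{t\wedge t_1}(\mathcal X')$. Let $Y_t$ be the image of $(U^0v,U'^{\,0}v)$. Lemma B.2, together with $Z_0-G=O(\sqrt\varepsilon)$ and Lemma A.1(d), gives

$$n^{-1/2}\mathcal W_2\big(Y_t,H_t(\mathcal X')\big)\le C\eta+\widetilde O(\delta).$$

By (S1) and (C.1), $|f(\mathcal X';\theta_t)-Y_t|\le\eta+\widetilde O(\delta)$ on $S$.

It remains to treat $S^c$. At each of the $2n$ inputs,

$$|f(x;\theta)|\le C\big(1+\|\theta^{(1)}\|^2+\|X\theta^{(0)}\|^2+\|X'\theta^{(0)}\|^2\big).$$

With (B.2), this yields $\mathbb E|f(\mathcal X';\theta_t)|^4\le n^C(1+t)^4$. We also have $\mathbb E|Y_t|^4\le n^C$. By Cauchy–Schwarz, $S^c$ contributes at most $n^C(1+t)^2n^{-\frac32\log n}$ to $\mathbb E|f(\mathcal X';\theta_t)-Y_t|^2$. This proves the unconditional bounds, since $\delta^2\le4\varepsilon$ in case (ii). Taking $C_0$ large ensures $\delta^{-c}\ge T$.

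For the conditional bound, couple $Y_t$ with its law given $S$ by resampling from that law on $S^c$. The cost is at most $n^C\mathbb P(S^c)^{1/2}$, uniformly in $t$. Finally, (iii) follows from Lemma A.1(d). ∎

*Proof of Corollary 4.1.* Since $t_*=(2\gamma)^{-1}\log(1/\varepsilon)$, Lemma A.1(b) gives $s_t\to0$ in the first case and $\rho_t\to0$ in the second. We have $\mathbb E|H_t(\mathcal X')|^2\le Cs_t^2$. The claims follow from Theorem 3.2(i) and Lemma A.1(d). ∎

*Proof of Corollary 4.2.* The labels satisfy the hypotheses of Theorem 3.2 with probability tending to one. Put

$$\nu=\mathbb E|G(\mathcal X')-Q'Q^{-1}G(\mathcal X)|^2.$$

Assumption 3 gives $\nu\asymp1$. A quadratic form in $2n$ standard Gaussians, whose matrix has bounded operator norm, has variance $O(n)$. Hence, in probability,

$$\sigma(y)^2=\alpha^2+o(1),\qquad |y'-Q'Q^{-1}y|^2=\alpha^2\nu+o(1).$$

The average variance of $H_*(\mathcal X')$ is $\sigma(y)^2\nu$, so the ratio tends to one for $H_*$. The mean of a random vector and its centered $L^2$ norm are both $1$-Lipschitz for $\mathcal W_2$. Theorem 3.2(iii) transfers the conclusion to the network. ∎

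## D Proofs of the auxiliary results

We use Gaussian concentration for Lipschitz functions and the following standard facts.

- **Covariance identity.** Let $w,w'$ be independent standard Gaussian vectors, and put $w_a=aw+\sqrt{1-a^2}\,w'$. For $g_1,g_2$ in the Gaussian Sobolev space $H^1$,
$$\operatorname{Cov}(g_1(w),g_2(w))=\int_0^1\mathbb E\big[\nabla g_1(w_a)\cdot\nabla g_2(w)\big]\,da.$$
- **Matrix Hoeffding** (Tropp, 2012). A sum of $m$ independent centered symmetric $p\times p$ matrices, each of operator norm at most $B$, has operator norm larger than $u$ with probability at most $2p\,e^{-u^2/(8mB^2)}$.
- **Transport inequality** (Talagrand, 1996). The squared $\mathcal W_2$ distance from a law to the standard Gaussian is at most twice its relative entropy with respect to that Gaussian.
- **Stein bound** (Ledoux et al., 2015, Proposition 3.1). Suppose $Y$ is centered and a random matrix $\mathsf T$ satisfies $\mathbb E[Y_ig(Y)]=\sum_l\mathbb E[\mathsf T_{il}\partial_lg(Y)]$ for all $i$ and all smooth Lipschitz $g$. Then $\mathcal W_2^2(Y,\mathcal N(0,I))\le\mathbb E\|\mathsf T-I\|^2$.

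### D.1 Proofs of the results at initialization

*Proof of Lemma B.1.* Each estimate below fails with probability at most $e^{-c\log^3n}$, so we may take unions of $n^C$ failure events. Words are Lipschitz in their parameters $u$. It therefore suffices to consider a grid of mesh $n^{-3}$, which leaves $n^C$ words. We use repeatedly that $v\cdot U_j^0$ is centered and sub-Gaussian with parameter $C\|v\|$, for fixed $v$.

*The operator norms in (S1) and (S2).* For a unit vector $\beta$, the quantity $\|M^{1/2}U^0\beta\|$ is a $C$-Lipschitz function of $\theta_0^{(0)}$. Its second moment is $\operatorname{tr}(MK)$. Thus

$$\Big|\langle U^0\beta,MU^0\beta\rangle-\frac1n\operatorname{tr}(MK)\Big|\le C\sqrt\varepsilon$$

except with probability $e^{-4n_1}$. A $1/4$-net of size $9^{n_1}$ gives the first estimate in (S2) and $|U^0|_{op}\le C$. The argument for $U'^{\,0}$ is the same.

*The choice of $\mathcal Y$.* Let $y$ be random for the moment. Conditionally on $\theta_0$, Assumption 4 gives $\|Ay\|_\infty\lesssim1$. For $l\notin I(A)$, independence gives $\|AU_l^0\|_\infty\lesssim1$. Fix $i$, and let $a_l=(AU_l^0)_i$ for $l\notin I(A)$ and $a_l=0$ otherwise. Then $\|U^0a\|\lesssim\sqrt{nn_1}$, and Assumption 4 gives

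$$\Big|\sum_{l\notin I(A)}(U_l^0\cdot y)(AU_l^0)_i\Big|=|y\cdot U^0a|\lesssim\sqrt{nn_1}.$$

Let $p\le e^{-c\log^3n}$ be the joint probability that any of these estimates fails. Let $\mathcal Y$ consist of the labels for which the conditional failure probability is at most $\sqrt p$. Markov's inequality gives $\mathbb P(y\notin\mathcal Y)\le\sqrt p$. From now on, fix $y\in\mathcal Y$ with $\Lambda^{-1}\le|y|\le\Lambda$.

*The rest of (S1)–(S3).* The variables $\sqrt{n_1}\hat e_j$ are independent, centered and sub-Gaussian, with variance one. This gives the bounds on $e$, as well as $|e_j-\hat e_j|\lesssim1/n_1$. Together with the last display, this proves (S3).

The bounds on $b_0$ and $r_0$ follow from Gaussian concentration and $r_0=y-U^0b_0-\ell(b_0)\mathbf 1$. Each coordinate of $U^{0*}My$ is $\widetilde O(n^{-1/2})$, which completes (S2).

*Proof of (S4).* Stack $X$ and $X'$ into $\hat X$. Put $\hat D=\operatorname{diag}\Phi'(\hat Xw)$ and $B(w)=\hat D\hat X\hat X^\top\hat D$. The matrices $Q_j,Q_j'$ are blocks of $B(w_j^0)$.

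Let $g(w_j^0)=\min(n_1\hat e_j^2,\log^4n)$. The truncation has no effect outside an admissible failure event, and $\mathbb Eg=1+O(1/n)$. Moreover, $\nabla g(w_j^0)$ is a scalar of size $\widetilde O(n^{-1/2})$ times $X^\top D_j^0y$.

For a Euclidean unit vector $v$, the gradient of $v^\top B(w)v$ is almost everywhere of the form $\hat X^\top a$, where

$$a_i=2\Phi''\big((\hat Xw)_i\big)\,v_i\,(\hat X\hat X^\top\hat Dv)_i,\qquad \|a\|_1\le C.$$

The covariance identity yields

$$|\operatorname{Cov}(g,v^\top Bv)|\lesssim n^{-1/2}\,\mathbb E\|\hat XX^\top D_1^0y\|_\infty\lesssim n^{-1/2}.$$

The last step uses the definition of $\mathcal Y$, and the bound $C\sqrt n$ on the exceptional event. Thus $\|\mathbb E[gB]-\mathbb EB\|_{op}\lesssim n^{-1/2}$. Matrix Hoeffding proves (S4) with $\hat e$ in place of $e$. The replacement costs $C\sum_j|e_j^2-\hat e_j^2|\lesssim n_1^{-1/2}$.

*Proof of (S5).* In $Av$ and $A'v'$, replace $V_0$ by $\sum_{l\ne j}\hat e_lU_l^0$. Then clip every coordinate at a sufficiently large power of $\log n$. The resulting vectors $a,a'$ are independent of $w_j^0$. By (S1) and flatness, they are within $\widetilde O(n_1^{-1/2})$ of the original vectors.

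Conditionally on the other neurons, $\langle Q_ja,a'\rangle$ is an $\widetilde O(n^{-1/2})$-Lipschitz function of $w_j^0$ with mean $\langle Qa,a'\rangle$. Gaussian concentration proves (S5). ∎

*Proof of Lemma B.2.* For $W\in\mathbb R^{n_0\times n_1}$, let $F(W,v)=\sum_jv_j(\Phi(\hat Xw_j)-\mu\mathbf 1)$. For unit $v$, this map is $C$-Lipschitz in $W$.

Choose a $1/n$-net inside the set $\{\|v\|=1,\ \|v\|_\infty\le\lambda\}$, of size at most $(3n)^{n_1}$. Let $\hat v$ be a net point nearest to $v$. Replacing $v$ by $\hat v$ changes $F$ by $O(1)$ in Euclidean mean square.

Conditionally on $\hat v=a$, the law of $W=\theta_0^{(0)}$ has density at most $1/\mathbb P(\hat v=a)$ with respect to the standard Gaussian. Apply the transport inequality to each conditional law. This produces a standard Gaussian matrix $W'$, independent of $\hat v$, such that

$$\mathbb E\|W-W'\|^2\le2n_1\log(3n).$$

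Replacing $W$ by $W'$ therefore costs at most $Cn_1\log n$ in mean square.

Now fix a net point $a$. Let $\hat K$ be the matrix of $\mathcal K$ on all $2n$ inputs, and put $Y=\hat K^{-1/2}F(W',a)$. By the covariance identity, the Stein bound applies with $\mathsf T=\sum_ja_j^2\,\mathsf T(w_j')$, where

$$\mathsf T(w)=\hat K^{-1/2}\Big(\int_0^1\mathbb E[\hat D(w_u)\mid w]\,du\Big)\hat X\hat X^\top\hat D(w)\,\hat K^{-1/2}.$$

The matrices $\mathsf T(w_j')$ are independent, have mean $I$, and have operator norm at most $C$. Consequently

$$\mathbb E\|\mathsf T-I\|^2\le Cn\sum_ja_j^4\le Cn\lambda^2.$$

Multiply by $\hat K^{1/2}$, and average over $a$ using the convexity of $\mathcal W_2^2$. ∎

### D.2 Consistency

*Proof of Lemma B.3.* We have $s_u\le Cs_t$ for $u\le t$. By (B.3), each of $V_t$, $\bar r_t$ and $z_t/s_t$ is therefore a superposition, of total weight $\widetilde O(1)$, of the vectors $y$, $e^{-uQ}Qy$ and $e^{-uQ}V_0$. Estimates (S2), (S3) and (S5) extend to such superpositions by linearity.

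Since $Z_t$ satisfies the same formula as $V_t$, (S1) and (S2) give

$$U^{0*}V_t=\mathbb E\langle Z_0,Z_t\rangle\,e+\widetilde O(\delta),\qquad \langle V_u,V_t\rangle=\mathbb E\langle Z_u,Z_t\rangle+\widetilde O(\delta),\tag{D.1}$$

$$\langle M\bar r_u,\bar r_t\rangle=\mathbb E\langle MR_u,R_t\rangle+\widetilde O(\delta)\qquad(M=I\text{ or }Q).\tag{D.2}$$

(a) The first two claims follow from (S3), using the factor $\mathbf 1^\top/\sqrt n$ for the second. The others follow from (D.2) and (S5).

(b) The vector $\Sigma D_j^0z/s$ is flat. Hence $u_j=v_1+v_2$, with $\|v_1\|_\infty\lesssim s/\sqrt{n_1}$ and $|v_2|\lesssim s/n_1$. The $i$-th coordinate of the Taylor remainder $\bar U_j-U_j^0-D_j^0u_j$ is at most $C(v_{1,i}^2+|v_{2,i}|)$ in absolute value. This proves (b). The same argument works on $\mathcal X'$.

(c) Sum these expansions against $e_j$ and use (S4). The operator norm bounds follow from (S1) and $\sum_j\|\bar w_j-w_j^0\|^2\lesssim n$.

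(d) Since $s\ge c\sqrt\varepsilon$, we have $n^{-1/2}\le C\delta s$. The identity $U^{0*}y=\mathbb E\langle Z_0,y\rangle\hat e$, together with (S1) and (D.1), gives

$$U^{0*}\bar r_t=\mathbb E\langle Z_0,R_t\rangle\,e+\widetilde O(\delta s).$$

By (S5) and (D.2), uniformly in $j$,

$$\langle Q_jz_t,\bar r_t\rangle=\int_0^ts_u\,\mathbb E\langle QR_u,R_t\rangle\,du+\widetilde O(\delta s)=\mathbb E\langle Z_t-Z_0,R_t\rangle+\widetilde O(\delta s).$$

Combining these with (b), we find

$$\bar U^*\bar r=\mathbb E\langle Z_t,R_t\rangle\,e+\widetilde O(\delta s)=\widetilde O(\delta s).$$

The term containing $\ell(\beta)$ is covered by (a).

(e) Consider the vectors $e_j(Q_j-Q)z$. Their Gram matrix has diagonal entries $\widetilde O(n_1^{-1})$. By (S5), its other entries are $\widetilde O(n_1^{-3/2})$. Its operator norm is therefore $\widetilde O(n_1^{-1/2})$, and (b) gives

$$\bar U\beta=U^0\beta+(e\cdot\beta)(V_t-V_0)+\widetilde O(\sqrt\delta)\|\beta\|.$$

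Expand the square using (S2), (D.1) and $\mathbb E|Z_0|^2=\kappa+O(\varepsilon)$. The cross terms with $\mathbf 1$ are negligible, because (S3) gives $\|U^{0*}\mathbf 1\|+|\langle\mathbf 1,V_t-V_0\rangle|\lesssim\delta$. ∎

### D.3 Stability

*Proof of Proposition B.4.* We work up to the first time at which $d=\sqrt\delta$. The resulting bound $d\lesssim\delta^{3/4}$ will show that this time is larger than $t$.

Put $\kappa_t=\min(\kappa,\mathbb E|Z_t|^2)\asymp1$. Since $|U-\bar U|_{op}\le Cd$, Lemma B.3(e) implies

$$|\widetilde Uv|\asymp\|v\|_*,\qquad |\widetilde Uv|^2\ge\big(\kappa_t-\widetilde O(\sqrt\delta)\big)\|v\|^2.\tag{D.3}$$

As $\ell(e)=0$, Lemma B.3(c) gives

$$\xi=\widetilde U\beta+s(U-\bar U)e+\widetilde O(s/\sqrt{n_1}).\tag{D.4}$$

*Step 1: the fast variables.* By (B.1), (D.4) and Lemma B.3(d),

$$\frac\varepsilon2\partial_t\|\beta\|^2=\langle\widetilde U\beta,\bar r-\xi\rangle-\varepsilon\dot s\,e\cdot\beta\le-|\widetilde U\beta|^2+\widetilde O(d+\delta)\|\beta\|_*.$$

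With (D.3), this yields

$$\|\beta_t\|\le Ce^{-ct/\varepsilon}+\widetilde O\Big(\delta+\sup_{u\le t}d_u\Big).\tag{D.5}$$

In particular, $\|b\|\le C$. Also $|r|\lesssim1$, so $\dot d\lesssim1$. It follows that $d\lesssim\varepsilon$ on $[0,t_0]$ and that $\|\beta_{t_0}\|\lesssim\delta$. The quantity $\mathcal E=d^2+\varepsilon\|\beta\|^2$ therefore satisfies

$$\mathcal E_{t_0}\lesssim\delta^2\varepsilon\le C\delta^2\psi_{t_0}.\tag{D.6}$$

If $\mu\ne0$, expanding $\widetilde U\widetilde U^*$ in (B.1) gives

$$\varepsilon\,\partial_t\langle\mathbf 1,r\rangle=-\mu^2n_1\langle\mathbf 1,r\rangle+\widetilde O(\sqrt{n_1}).$$

Thus $|\langle\mathbf 1,r\rangle|\lesssim n_1^{-1/2}$ after $t_0$. By Lemma B.3(a), we obtain $|\xi-\Pi\xi|\lesssim n_1^{-1/2}$, which is trivial if $\mu=0$. When $\mu\neq0$, pairing (D.4) with $\mathbf 1$ now bounds $\ell(\beta)$. In both cases, (D.4) and (D.5) give

$$\|\beta_t\|_*+|\xi_t|\lesssim\delta+\sup_{u\le t}d_u\qquad(t\ge t_0).\tag{D.7}$$

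*Step 2: the energy inequality.* For $t\ge t_0$, substitute $r=\bar r-\xi$ into (B.1). We obtain $\frac12\dot{\mathcal E}=E_1+E_2$, where

$$E_1=-\Big\langle\xi,\ \widetilde U\beta+\sum_jb_jD_j\Delta_j\Big\rangle,$$

$$\begin{aligned}E_2={}&\sum_j\beta_j\langle D_j\Delta_j+U_j-\bar U_j,\bar r\rangle+s\sum_je_j\langle(D_j-D_j^0)\Delta_j,\bar r\rangle\\&+\langle\bar U\beta+\ell(\beta)\mathbf 1,\bar r\rangle-\varepsilon\dot s\,e\cdot\beta.\end{aligned}$$

The $i$-th entry of $D_j\Delta_j-(U_j-\bar U_j)$ is bounded by $C\min(|\Delta_{ij}|,\Delta_{ij}^2)$. Its sum against $e_j$ is thus bounded by $C\omega\|\Delta_{i\cdot}\|$. By (D.7), we also have

$$\Big|\sum_j\beta_jD_j\Delta_j\Big|\le C\|\beta\|d\lesssim\sqrt\delta\,d.$$

Comparison with (D.4) gives

$$E_1\le-|\xi|^2+|\xi|\Big(Cs\omega d+\widetilde O(\sqrt\delta)\,d+\widetilde O(\delta s)\Big).$$

For $E_2$, the $i$-th entries of $(D_j-D_j^0)\Delta_j$ and $U_j-\bar U_j-D_j^0\Delta_j$ are bounded by

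$$C|\Delta_{ij}|\big(|\Delta_{ij}|+|u_{ij}|\big).\tag{D.8}$$

Since $\|\bar r\|_\infty\lesssim1$, the pairings of these vectors with $\bar r$ are $\widetilde O\big(d_j(d_j+n_1^{-1/2})\big)$. By Cauchy–Schwarz in $\mathbb R^{n_0}$,

$$|\langle D_j^0\Delta_j,\bar r\rangle|\le d_j\langle\bar r,Q_j\bar r\rangle^{1/2}\le d_j\big(\sqrt q+\widetilde O(\sqrt\delta)\big).$$

Together with Lemma B.3(d), these estimates give

$$E_2\le2\big(\sqrt q+\widetilde O(\sqrt\delta)\big)\|\beta\|d+\widetilde O(\delta s)(d+\|\beta\|_*).$$

*Step 3: comparison of growth rates.* From (D.3) and (D.4),

$$\|\beta\|\le\big(\kappa_t^{-1/2}+\widetilde O(\sqrt\delta)\big)|\xi|+Csd+\widetilde O(\delta s),\qquad \|\beta\|_*\le C(|\xi|+d)+\widetilde O(\delta s).$$

Insert these bounds and use $\sqrt q\le C\rho$. With $\lambda=\sqrt{q/\kappa_t}+Cs\omega+\widetilde O(\sqrt\delta)$, we get

$$\frac12\dot{\mathcal E}\le-|\xi|^2+2|\xi|\big(\lambda d+\widetilde O(\delta s)\big)+\big(Cs\rho+\widetilde O(\sqrt\delta)\big)d^2+\widetilde O(\delta s)\,d+\widetilde O(\delta^2s^2).$$

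The first two terms are at most $(\lambda d+\widetilde O(\delta s))^2$. Lemma A.1(a,c) gives the key comparison

$$\frac q{\kappa_t}\le\frac{\dot\psi}{2\psi}+Cs\rho.$$

Finally, $\widetilde O(\delta s)d\le d^2/T+\widetilde O(\delta^2s^2)$, and $\widetilde O(\sqrt\delta)\le1/T$. Hence

$$\dot{\mathcal E}\le\Big(\frac{\dot\psi}\psi+Cs\rho+Cs^2\omega^2+\frac CT\Big)\mathcal E+\widetilde O(\delta^2)\,\psi.$$

Apply Grönwall's inequality to $\mathcal E/\psi$, using (D.6) and $\int_0^\infty s\rho\le C$. For a suitable $C_2$, this gives $d_t\lesssim\delta s_tL_t$, which closes the continuity argument.

The bounds on $\beta$ and $\xi$ follow from (D.7). The bound on the test outputs follows from Lemma B.3(c) and

$$f(\mathcal X';\theta_t)=s\bar U'e+s(U'-\bar U')e+U'\beta+\ell(\beta)\mathbf 1.\qquad∎$$

### D.4 Control of every sample

*Proof of Proposition B.5.* Put $\chi=\sqrt n/n_1$. In the present range, $\chi\le(\log n)^{-C_0}$, $\ n_1^{-1/2}=\sqrt\varepsilon\,\chi$, and $\delta\le2\sqrt\varepsilon$. For $v\in\mathbb R^n$, define

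$$[v]=\frac{\|v\|_4}{\sqrt{n_1}},\qquad \mathsf N(v)=[v]+\Big(\sum_je_j^2\,[\Sigma D_j^0v]^2\Big)^{1/2}.$$

Then $\mathsf N(v)\le C|v|/\sqrt\varepsilon$, and flat vectors satisfy $[v]\lesssim\sqrt\chi\le1$.

For an $n\times n_1$ matrix $Y$, let $[Y]$ be the norm $[\cdot]$ of its vector of Euclidean row norms. Minkowski's inequality gives $[Y]^2\le\sum_j[Y_j]^2$. Since $\|e\|_\infty\max_i\|\Delta_{i\cdot}\|\lesssim[\Delta]$, it suffices to bound

$$m_t=\sup_{t_0\le u\le t}\big([\Delta(u)]+\mathsf N(\xi_u)\big).$$

Consider a time $t\in[t_0,T]$ with $L_t\le2$. On $[t_0,t]$, Proposition B.4 gives $d+\|\beta\|+|\xi|\lesssim\delta$. Call an error term *small* if its norm $|\cdot|$ is

$$\widetilde O\big(\sqrt\varepsilon\,(\chi+\delta+m_t^2)\big).$$

*Step 1: linearization of the errors.* The equation for $w_j$ gives

$$\dot\Delta_j=\beta_j\Sigma D_j^0\bar r-se_j\Sigma D_j^0\xi+\Sigma g_j,\tag{D.9}$$

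where

$$g_j=b_j(D_j-D_j^0)\bar r-\beta_jD_j\xi-se_j(D_j-D_j^0)\xi.$$

We claim that $(\sum_j|g_j|^2)^{1/2}$ is small. The first term contributes $\widetilde O(n_1^{-1/2}+\|b\|_\infty d)$, where $\|b\|_\infty\lesssim\delta$. The second contributes $\widetilde O(\delta^2)$. For the third, use $\|u_j\|_\infty\lesssim\chi$ and Cauchy–Schwarz:

$$\sum_je_j^2|(D_j-D_j^0)\xi|^2\lesssim\frac1{nn_1}\sum_i\|\Delta_{i\cdot}\|^2\xi_i^2+\chi^2\delta^2\le\varepsilon[\Delta]^2[\xi]^2+\chi^2\delta^2.$$

This proves the claim.

Now set

$$p=\Pi\sum_je_jD_j^0\Delta_j,\qquad a=U^0\beta+\sum_je_j\beta_jQ_jz,\qquad a'=\sum_je_j\beta_jQ_j\bar r.$$

Lemma B.3(b) gives $U\beta=a+\widetilde O(\delta^2)$. By (D.8),

$$(U-\bar U)e=\sum_je_jD_j^0\Delta_j+\widetilde O\big(\sqrt\varepsilon\,[\Delta]^2+\chi\delta\big).$$

Apply $\Pi$ to (D.4), which removes the term $\ell(\beta)\mathbf 1$. Since $|\xi-\Pi\xi|\lesssim n_1^{-1/2}$, we obtain

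$$\xi=\Pi a+sp+\widetilde O\big(\sqrt\varepsilon\,(\chi+\delta+[\Delta]^2)\big).\tag{D.10}$$

Combining (D.9), (D.10) and (S4) gives

$$\dot p=-s^2\,\Pi Q\Pi\,p+\Pi a'-s\,\Pi Q\Pi\,a+\text{a small term}.\tag{D.11}$$

*Step 2: the first-order terms.* Let $M$ be one of $\Pi$, $e^{-u\Pi Q\Pi}\Pi$ and $e^{-u\Pi Q\Pi}\Pi Q\Pi$. We show that

$$\mathsf N(Ma)+\mathsf N(Ma')\lesssim\sqrt\delta.\tag{D.12}$$

The terms containing $Q_jz$ or $Q_j\bar r$ contribute $\widetilde O(\delta)$, by flatness and $\sum_j|e_j\beta_j|\lesssim\delta$.

For the term $U^0\beta$, let $A=M$ or $A=\Sigma D_j^0M$, and put $v=A\sum_{l\notin I(A)}\beta_lU_l^0$. By (S3) and (S1),

$$\|v\|_\infty\lesssim\|\beta\|_1\lesssim\sqrt{n_1}\,\delta,\qquad \|v\|\lesssim\sqrt n\,\delta\lesssim\sqrt{n_1}.$$

The inequality $\|v\|_4^2\le\|v\|_\infty\|v\|$ gives $[v]\lesssim\sqrt\delta$. The omitted terms, with $l=j$, contribute at most

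$$C\varepsilon^{-1/2}\Big(\sum_je_j^2\beta_j^2\Big)^{1/2}\lesssim n_1^{-1/2}$$

to $\mathsf N$. This proves (D.12).

*Step 3: the bootstrap.* Since $d_{t_0}\lesssim\varepsilon$, we have $|p_{t_0}|\lesssim\varepsilon$ and $[\Delta(t_0)]\lesssim\sqrt\varepsilon$. By (D.10) and (D.12), $m_{t_0}\lesssim\sqrt\delta+\chi$.

Solve (D.11) by variation of constants. Its propagator $e^{-(\tau_t-\tau_u)\Pi Q\Pi}$ is a contraction for $|\cdot|$. Use (D.12) for the first-order terms, and $\mathsf N\le C|\cdot|/\sqrt\varepsilon$ for the others. Integration in time costs at most a factor $T$, so

$$\mathsf N(p)\lesssim\sqrt\delta+\chi+m_t^2.$$

Equation (D.10) gives the same bound for $\mathsf N(\xi)$. Integrating (D.9), and using that $\Sigma D_j^0\bar r$ is flat, gives it for $[\Delta]$. Thus, for some $C_3=C_3(\Lambda)$,

$$m_t\le(\log n)^{C_3}\big(\sqrt\delta+\chi+m_t^2\big).$$

For $C_0$ large, continuity and the bound on $m_{t_0}$ imply $m_t\le2(\log n)^{C_3}(\sqrt\delta+\chi)$. In particular, $\omega\le1/T$ on $[t_0,t]$, and so $L_t\le e^{C/T}<2$. The condition $L_t\le2$ therefore holds up to $t=T$, which completes the proof. ∎
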